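\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage{indentfirst}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tos}{\rightrightarrows}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\fix}{Fix}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\title{An elementary existence proof for coercive\\ quasi-equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cotrina, Hantoute and Svensson established the existence of quasi-equilibria on unbounded sets for lower semi-continuous constraint maps. Their proof rests on Michael's selection theorem for maps with non-closed values. We give a short proof of the full theorem that uses only separation of convex sets, Carath\'eodory's theorem and one application of Brouwer's theorem. The continuous selection is replaced by a pointwise one, whose direction can jump by at most a right angle. The two cases of the theorem are proved together.
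\end{abstract}

\section{Introduction}

Let $C$ be a non-empty subset of $\R^n$ and $f:\R^n\times\R^n\to\R$ be a function. The \emph{equilibrium problem} of Blum and Oettli \cite{BO} asks for a point $x_0\in C$ such that $f(x_0,\cdot)$ is non-negative on $C$. When the constraints move with the point, according to a set-valued map $K:C\tos C$, one obtains the \emph{quasi-equilibrium problem}, which is to find
\begin{align}\label{QEP}
x_0\in C\mbox{ with }x_0\in K(x_0)\mbox{ and }f(x_0,y)\geq0\mbox{ for every }y\in K(x_0).
\end{align}

For compact $C$, Cubiotti \cite{Cubiotti} solved \eqref{QEP} for lower semi-continuous maps $K$ with a closed set of fixed points. His approach was developed by Castellani, Giuli and Pappalardo \cite{CGP} and by Cotrina and Z\'u\~niga \cite{CZ}. Cotrina, Hantoute and Svensson \cite{CHS} carried it over to unbounded sets, under a coerciveness condition modelled on that of Aussel and Sultana \cite{AS}. Their main result, Theorem 3.1 in \cite{CHS}, has one case with generalized monotonicity and one without. For another coerciveness condition, see \cite{CG}.

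The difficulty in this theorem is to find a fixed point of a lower semi-continuous map whose values are convex but need not be closed. In \cite{Cubiotti,CGP,CZ,CHS}, and in every other treatment we know, this is left to Michael's selection theorem, Theorem $3.1'''$ in \cite{Michael}. Its proof has three stages. A continuous selection for closed values is built as a uniform limit of approximate selections. This is used to produce countably many selections of the closure of the map, dense in each value. Finally, these are summed in a series that avoids the relative boundary of each value. In addition, the proof in \cite{CHS} invokes Himmelberg's theorem, five lemmas on lower semi-continuity, and a separate fixed point argument for each case.

Our purpose is to prove Theorem 3.1 of \cite{CHS} without constructing any continuous selection. At each point $x$ we pick an element of the value that, seen from $x$, makes no obtuse angle with any other element. This choice may be discontinuous, but lower semi-continuity prevents its direction from jumping by more than a right angle. That is enough for one finite cover and Brouwer's theorem to finish the argument.

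The ingredients have precedents. The pointwise choice is a variant of Gaddum's theorem on a convex cone and its dual \cite{Gaddum}. The use of a finite cover is Browder's \cite{Browder}. Fixed points of discontinuous functions under an angle condition were obtained by Herings, van der Laan, Talman and Yang \cite{HLTY}. The fact that $n+1$ unit vectors with $0$ in their convex hull must include a pair at a definitely obtuse angle is classical, and is used for discontinuous maps by Dubins and Schwarz \cite{DS}. What we have not found in the literature is the observation that lower semi-continuity and convexity supply such an angle condition, so that Michael's theorem can be dropped.

Section \ref{preliminaries} contains the definitions and the fixed point argument. Section \ref{main} states and proves the theorem. Section \ref{applications} briefly records its use for quasi-variational inequalities and generalized Nash games.

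\section{Preliminaries and basic results}\label{preliminaries}

We write $\co(S)$ for the convex hull of $S\subset\R^n$, and $B_r$, $\overline{B}_r$ for the open and closed Euclidean balls of radius $r$ about the origin. The proof uses the following three classical facts.
\begin{itemize}
\item \emph{Separation.} If $A,Q\subset\R^n$ are non-empty, convex and disjoint, there is $p\neq0$ with $\langle p,q\rangle\leq\langle p,b\rangle$ for all $q\in Q$ and $b\in A$ (Theorem 11.3 in \cite{Rockafellar}).
\item \emph{Carath\'eodory's theorem.} Each point of $\co(S)$ is a convex combination of at most $n+1$ points of $S$ (Theorem 17.1 in \cite{Rockafellar}).
\item \emph{Brouwer's theorem.} A continuous function from a non-empty, compact and convex subset of $\R^n$ to itself has a fixed point.
\end{itemize}

Let $X\subset\R^n$. A map $P:X\tos\R^n$, possibly with empty values, is \emph{lower semi-continuous} if, for each $x\in X$, every open set that meets $P(x)$ also meets $P(w)$ for all $w\in X$ near $x$. We put $\fix(P):=\{x\in X:~x\in P(x)\}$.

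On a convex set $C$, a function $f:\R^n\times\R^n\to\R$
\begin{itemize}
\item is \emph{properly quasi-monotone} if $\min_i f(y_i,x)\leq0$ whenever $y_1,\dots,y_m\in C$ and $x\in\co(\{y_1,\dots,y_m\})$; with $m=1$ this gives $f(x,x)\leq0$;
\item has the \emph{upper sign property} if, for $x,y\in C$, we have $f(x,y)\geq0$ whenever $f(tx+(1-t)y,x)\leq0$ for all $t\in\,]0,1[$.
\end{itemize}

We begin with the pointwise choice. The set in the next lemma need not be closed.

\begin{lemma}\label{acute}
Every non-empty convex set $A\subset\R^n$ contains a point $a$ such that $\langle a,b\rangle\geq0$ for all $b\in A$.
\end{lemma}
\begin{proof}
Otherwise $A$ is disjoint from the convex cone $Q:=\{q:~\langle q,b\rangle\geq0\mbox{ for all }b\in A\}$. So there is $p\neq0$ with $\langle p,q\rangle\leq\langle p,b\rangle$ for all $q\in Q$ and $b\in A$. Taking $q=0$ shows that $p\in Q$. Taking $q=tp$ with $t\to+\infty$ then gives a contradiction.
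\end{proof}

The next statement is known as a consequence of Michael's theorem (see Corollary 2.1 in \cite{CGP}). We prove it directly.

\begin{proposition}\label{fixed}
Let $X\subset\R^n$ be non-empty, compact and convex. If $P:X\tos X$ is lower semi-continuous and its values are non-empty and convex, then $P$ has a fixed point.
\end{proposition}
\begin{proof}
Suppose it has none, and put $\varepsilon:=1/(2n+2)$. For each $x\in X$, Lemma \ref{acute} applied to $P(x)-x$ gives a point $y_x=x+\ell_xu_x$ of $P(x)$, with $\ell_x>0$ and $\|u_x\|=1$, such that
\[
\langle u_x,y-x\rangle\geq0\quad\mbox{for all }y\in P(x).
\]
Hence, for $x,w\in X$ and $y\in P(w)$,
\[
\ell_x\langle u_w,u_x\rangle=\langle u_w,(y_x-y)+(y-w)+(w-x)\rangle\geq-\|y_x-y\|-\|w-x\|.
\]
By lower semi-continuity, the distance from $y_x$ to $P(w)$ tends to $0$ as $w\to x$. So each $x\in X$ has a radius $r_x\in\,]0,\varepsilon\ell_x]$ such that
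\begin{align}\label{angle}
\langle u_w,u_x\rangle\geq-\varepsilon\quad\mbox{for all }w\in X\mbox{ with }\|w-x\|<2r_x.
\end{align}

Take a finite set $S\subset X$ such that the balls $x+B_{r_x}$, $x\in S$, cover $X$, and let $\varphi_x(z):=\max\{0,r_x-\|z-x\|\}$. By Brouwer's theorem, the continuous function
\[
z\mapsto\frac{\sum_{x\in S}\varphi_x(z)\,y_x}{\sum_{x\in S}\varphi_x(z)}
\]
from $X$ to itself has a fixed point $z$. By Carath\'eodory's theorem, $z$ is a convex combination $\sum_{x\in I}\lambda_xy_x$ with positive weights, where $I\subset S$ has at most $n+1$ elements and $\|z-x\|<r_x\leq\varepsilon\ell_x$ for all $x\in I$.

Any $x,w\in I$ satisfy $\|w-x\|<2\max\{r_x,r_w\}$. Applying \eqref{angle} at the one with the larger radius, we get $\langle u_w,u_x\rangle\geq-\varepsilon$. Now choose $w\in I$ for which $\lambda_w\ell_w$ is largest. Then
\begin{align*}
0=\sum_{x\in I}\lambda_x\langle u_w,y_x-z\rangle
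&\geq\sum_{x\in I}\lambda_x\ell_x\bigl(\langle u_w,u_x\rangle-\varepsilon\bigr)\\
&\geq\lambda_w\ell_w(1-\varepsilon-2n\varepsilon)>0,
\end{align*}
which is absurd.
\end{proof}

\section{Main result}\label{main}

We first recall the coerciveness condition of \cite{CHS}.

\begin{definition}
Problem \eqref{QEP} satisfies the \emph{uniform coerciveness condition} (UCC) with radius $\rho>0$ if
\begin{enumerate}
\item[(C1)] $K(w)$ meets $B_\rho$ for every $w\in C$;
\item[(C2)] every $z\in\fix(K)$ has a radius $\rho_z\in\,]0,\rho[$ such that, for each $x\in K(z)$ with $\rho_z<\|x\|\leq\rho$, some $y\in K(z)$ satisfies $\|y\|<\|x\|$ and $f(x,y)\leq0$.
\end{enumerate}
\end{definition}

\begin{theorem}[Theorem 3.1 in \cite{CHS}]\label{main-result}
Let $C\subset\R^n$ be non-empty, closed and convex, and let $f:\R^n\times\R^n\to\R$ and $K:C\tos C$ be such that \eqref{QEP} satisfies the UCC with radius $\rho$. Assume that
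\begin{itemize}
\item $K$ is lower semi-continuous and its values are non-empty and convex,
\item $\fix(K)$ is closed,
\item for all $x\in\fix(K)$, $y,z\in K(x)$ and $t\in\,]0,1[$,
\begin{align}\label{segment}
f(x,y)\leq0\mbox{ and }f(x,z)<0~\Rightarrow~f(x,ty+(1-t)z)<0.
\end{align}
\end{itemize}
Then \eqref{QEP} has a solution in each of the following two cases.
\begin{enumerate}
\item On $C$, the function $f$ is properly quasi-monotone and has the upper sign property, and
\[
G(x):=\{y\in K(x)\cap\overline{B}_\rho:~f(y,x)>0\}
\]
defines a lower semi-continuous map on $\fix(K)$.
\item We have $f(x,x)\geq0$ for every $x\in\fix(K)$, and
\[
R(x):=\{y\in K(x):~f(x,y)<0\}
\]
defines a lower semi-continuous map on $\fix(K)$ with convex values.
\end{enumerate}
\end{theorem}

The gluing along $\fix(K)$ below is the usual device of \cite{Cubiotti,CGP,CZ,CHS}. The two arguments along segments at the end follow \cite{ACI} and \cite{BP}, as in \cite{CHS}. The map $P$ convexifies and truncates in one step, for both cases at once.

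\begin{proof}
The set $X:=C\cap\overline{B}_\rho$ is compact and convex, and it is non-empty by (C1). Let $H:=G$ in case 1 and $H:=R$ in case 2. For $x\in X$, put
\[
J(x):=\begin{cases}H(x),&x\in\fix(K),\\ K(x),&x\notin\fix(K).\end{cases}
\]
The map $J$ is lower semi-continuous. Indeed, near a point outside the closed set $\fix(K)$ it agrees with $K$. If $x\in\fix(K)$, an open set that meets $H(x)\subset K(x)$ meets $K(w)$ for all $w$ near $x$, and meets $H(w)$ for all $w\in\fix(K)$ near $x$.

Moreover, $x\notin\co(J(x))$ for all $x\in X$. Outside $\fix(K)$ this holds because $K(x)$ is convex. On $\fix(K)$ it follows from proper quasi-monotonicity in case 1, and from $f(x,x)\geq0$ and the convexity of $R(x)$ in case 2.

Now define $P:X\tos X$ by
\[
P(x):=B_\rho\cap\Bigl\{x+\sum_{i=1}^mt_i(y_i-x):~m\geq1,~y_i\in J(x),~t_i>0,~\sum_{i=1}^mt_i\leq1\Bigr\}.
\]
Its values are convex, and it has no fixed point because $x\notin\co(J(x))$. It is also lower semi-continuous. Indeed, given a point of $P(x)$ and $w$ near $x$, keep the $t_i$, replace $x$ by $w$, and replace each $y_i$ by a nearby point of $J(w)$. The resulting point is near the given one, and so it still lies in the open ball $B_\rho$. By Proposition \ref{fixed}, there must be $x_0\in X$ with $P(x_0)=\emptyset$. We show that $x_0$ solves \eqref{QEP}.

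Taking $m=1$ and $t_1=1$ gives $J(x_0)\cap B_\rho=\emptyset$. Hence $x_0\in\fix(K)$, by (C1), and
\begin{align}\label{local}
f(x_0,y)\geq0\quad\mbox{for all }y\in K(x_0)\cap B_\rho.
\end{align}
In case 2, \eqref{local} is immediate. In case 1, each point $x_t:=tx_0+(1-t)y$ with $t\in\,]0,1[$ lies in $K(x_0)\cap B_\rho$, and therefore outside $G(x_0)$. Thus $f(x_t,x_0)\leq0$, and the upper sign property gives \eqref{local}.

If $\|x_0\|<\rho$ in case 2, taking $m=1$ and $t_1$ small shows that $R(x_0)=\emptyset$, and we are done. In the remaining situations there is $y\in K(x_0)\cap B_\rho$ with $f(x_0,y)\leq0$. If $\|x_0\|=\rho$, it is given by (C2) with $x=z=x_0$. If $\|x_0\|<\rho$ in case 1, we take $y=x_0$. Should some $z\in K(x_0)$ satisfy $f(x_0,z)<0$, then \eqref{segment} with $t$ close to $1$ would contradict \eqref{local}. So $x_0$ is a solution.
\end{proof}

\begin{remark}
We add three comments on the proof.
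\begin{enumerate}
\item Condition (C2) was used only with $x=z$ and $\|z\|=\rho$. The radii $\rho_z$ play no role.
\item Proposition \ref{fixed}, and with it Brouwer's theorem, is itself a special case of Theorem \ref{main-result}. If $P:X\tos X$ were a counterexample, take $C=X$, $K\equiv X$ and $\rho$ large, and let $f$ equal $-1$ on the graph of $P$ and $1$ elsewhere. Case 2 then applies with $R=P$, and yields an empty value of $P$.
\item The proof in \cite{CHS} ends by showing that every solution for the truncated map $K(\cdot)\cap\overline{B}_\rho$ solves \eqref{QEP}. That step (Proposition 3.2 there) assumes $f(x,x)=0$, while case 2 provides only $f(x,x)\geq0$. The difference matters. With $C=K(x)=\R$, $\rho=1$ and
\[
f(x,y)=\max\{0,1-2|x|\}\,(2-y),
\]
all the hypotheses of case 2 hold, and $0$ solves the truncated problem but not \eqref{QEP}. Our proof covers the theorem as stated, because at interior points $P$ retains the directions towards points of $R(x)$ that lie outside the ball.
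\end{enumerate}
\end{remark}

\section{Applications}\label{applications}

We close with two standard consequences, which now require no selection theorem either. Let $C$ and $K$ be as in Theorem \ref{main-result}. Suppose that $f$ is upper semi-continuous, is convex in its second argument, and vanishes on the diagonal. Then \eqref{segment} holds and $R$ has convex values. Also, $R$ is lower semi-continuous, because $K$ is and the set $\{f<0\}$ is open. By case 2, the UCC alone then guarantees a solution of \eqref{QEP}.

\subsection{Quasi-variational inequality}

Let $T:\R^n\to\R^n$ be continuous. The function $f_T(x,y):=\langle T(x),y-x\rangle$ has the three properties above. If the UCC holds for $f_T$ and $K$, there is therefore $x_0\in K(x_0)$ with $\langle T(x_0),y-x_0\rangle\geq0$ for all $y\in K(x_0)$.

\subsection{Generalized Nash equilibrium problem}

Suppose that each player $\nu=1,\dots,p$ minimises a continuous function $\theta_\nu:\R^n\to\R$, convex in the player's own variable $x^\nu$, over a set $K_\nu(x^{-\nu})$ determined by the other players. Here $K(x)=\prod_\nu K_\nu(x^{-\nu})$. The Nikaid\^o--Isoda function
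\[
f^{NI}(x,y):=\sum_{\nu=1}^p\bigl(\theta_\nu(y^\nu,x^{-\nu})-\theta_\nu(x)\bigr)
\]
has the same three properties. Under the UCC, problem \eqref{QEP} thus has a solution $x_0$. Testing it with $y=(y^\nu,x_0^{-\nu})$, where $y^\nu\in K_\nu(x_0^{-\nu})$, shows that $x_0$ is a generalized Nash equilibrium. This recovers case A1 of Theorem 4.2 in \cite{CHS}.

\end{document}
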